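# CHOOSING THE FACE IN THE IDEALIZED EXACT PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick's idealized exact penalty function for $m$ inequality constraints is a minimum over projections onto as many as $2^m$ faces. This paper asks how well the face can be chosen without enumeration, with values measured from the optimal value of the program. For linear programs, when McCormick's cutoff excludes no face, the active set of Fletcher's quadratic program is within a factor $4/3$ of the best choice, and every smaller constant factor is NP-hard. The corresponding threshold is found for convex quadratic objectives with linear constraints, at every ratio of curvature to penalty parameter. For $C^2$ problems with a compact feasible region and independent active gradients, Fletcher's choice attains $4/3+o(1)$ as the parameter grows and the point approaches feasibility.

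## 1. Introduction

In [8] McCormick defined an exact penalty function for inequality constraints by projecting a point onto every nearby face of the feasible region and keeping the best result. He noted that the enumeration might be too expensive, and he viewed Fletcher's function [4], which selects one face by a quadratic program, as an approximation. The error was not bounded. The question taken up here is how much Fletcher's choice loses, and whether any efficient rule loses less.

Values are measured from the optimal value of the program, and at first no face is cut off. For linear programs Fletcher's choice loses a factor of at most $4/3$ (Section 3), and no polynomial time rule guarantees a smaller constant unless P = NP (Section 6). The upper bound persists asymptotically for regular nonlinear problems (Section 4). For linear constraints and a convex quadratic objective with Hessian norm $2aq$, where $q$ is the penalty parameter, the threshold is $4/(3-a)$ when $a\le1$ and $1+a$ when $a\ge1$ (Sections 5 and 6). When the cutoff does exclude faces, no constant factor is attainable even for linear programs, unless P = NP.

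Later work has largely avoided this choice. Norkin [10] studies a penalty function that projects only onto the whole feasible region. Estrin, Friedlander, Orban and Saunders [3] replace Fletcher's active sets by a smooth scaling. The closest complexity results are those of Chandrasekaran, Kabadi and Murty [2] and Fukuda, Liebling and Margot [5], who proved that it is NP-complete to decide whether a polyhedron has a vertex of prescribed objective value. Their idea of hiding a vertex underlies Section 6. Here, however, faces of all dimensions compete, the constraint gradients are independent, and the gap must match an upper bound exactly.

## 2. The Choice of a Face

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in R=\{x\in E^n\mid g_i(x)\ge0,\ i=1,\dots,m\}. \tag{1}$$

Throughout, the functions are continuously differentiable, $R$ is not empty, and $f^*=\inf_R f$ is finite. Derivatives of scalar functions are row vectors, and norms are Euclidean. Given a point $x$ and a scalar $q>0$, put

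$$\Phi(z)=f(z)+q\|z-x\|^2 .$$

For a set of indices $I$, the corresponding *face* is $S_I=\{z\in R\mid g_i(z)=0,\ i\in I\}$. Let $E_I(x)$ be the least value of $\Phi$ among the points of $S_I$ nearest to $x$, with $E_I(x)=+\infty$ if $S_I$ is empty. Given a cutoff $0<\tau\le\infty$, call $I$ *admissible* if $g_i(x)<\tau$ for all $i\in I$. The idealized exact penalty function [8, (31)] is

$$E(x)=\min\{E_I(x)\mid I\text{ admissible}\}. \tag{2}$$

When $\tau=\infty$, all $2^m$ sets compete.

An admissible set $I$ will be called a *$\rho$-choice* if

$$E_I(x)-f^*\le\rho\,[E(x)-f^*]. \tag{3}$$

Subtracting $f^*$ makes this notion independent of constants added to $f$. None of the rules below needs to know $f^*$.

Two other functions will be compared with (2). The first is Moreau's envelope [9],

$$G(x)=\min_{z\in R}\Phi(z).$$

This is the function (43) of [8], with a global minimum and with $q$ replaced by $2q$. Clearly $G\le E$.

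The second is Fletcher's function. Let $\delta$ solve

$$\underset{\delta}{\text{minimize}}\ \ \tfrac12q\,\delta^T\delta+f'(x)\delta\quad\text{subject to}\quad g(x)+g'(x)\delta\ge0. \tag{4}$$

Let $u$ be a vector of multipliers, and let $\mathcal A$ be the set of constraints active at $\delta$. Thus

$$f'(x)+q\delta^T=u^Tg'(x),\qquad u\ge0,\qquad u_i=0\ \text{ for } i\notin\mathcal A. \tag{5}$$

Fletcher's function is $F(x)=f(x)-u^Tg(x)$, and *Fletcher's choice* is the set $\mathcal A$.

An example shows that this choice need not be the best one:

$$\underset{(t,s)}{\text{minimize}}\ \ 2t\quad\text{subject to}\quad t\ge0,\quad s-\varepsilon(t-1)\ge0,\quad s+\varepsilon(t-1)\ge0. \tag{6}$$

Take $\varepsilon>0$ small, $q=1$, $\tau=\infty$ and $x=(2,\varepsilon)$. Then $f^*=0$ and $\delta=(-2,0)$. Fletcher's face is the vertex $(0,\varepsilon)$, and $F(x)=E_{\mathcal A}(x)=4$. The vertex $(1,0)$, which (4) passes by, gives $3+\varepsilon^2$. The loss approaches $4/3$ as $\varepsilon\to0$.

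## 3. Fletcher's Choice (Linear Case)

The loss in example (6) is the largest possible for a linear program.

**Theorem 1.** Suppose $f$, $\{g_i\}$ are affine. Let $x$ and $q>0$ be arbitrary, and suppose $\mathcal A$ is admissible, as it is when $\tau=\infty$. Then

$$\tfrac34[F(x)-f^*]\ \le\ G(x)-f^*\ \le\ E(x)-f^*\ \le\ E_{\mathcal A}(x)-f^*\ \le\ F(x)-f^* .$$

In particular, $\mathcal A$ is a $4/3$-choice.

**Proof:** Put $y=x+\delta$, which lies in $S_{\mathcal A}$. The Lagrangian $f-u^Tg$ is affine. Its value at $x$ is $F(x)$, and by (5) its derivative is $-q\delta^T$. Therefore, for every $z$,

$$\Phi(z)=F(x)+u^Tg(z)+q(z-x)^T(z-y). \tag{7}$$

Taking $z=y$ gives $F(x)=\Phi(y)$, and so

$$F(x)-f^*\ge q\|\delta\|^2. \tag{8}$$

For $z\in R$ the term $u^Tg(z)$ is nonnegative, and

$$(z-x)^T(z-y)=\|z-\tfrac12(x+y)\|^2-\tfrac14\|\delta\|^2 .$$

Hence $G(x)\ge F(x)-\frac14q\|\delta\|^2$. Together with (8) this gives the first inequality.

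Now let $z$ be the projection of $x$ onto $S_{\mathcal A}$. Then $u^Tg(z)=0$. Since $S_{\mathcal A}$ is convex and contains $y$, also $(z-x)^T(z-y)\le0$. By (7), $E_{\mathcal A}(x)\le F(x)$. The two middle inequalities follow from the definitions. Q.E.D.

No constraint qualification was used. A finite cutoff does no harm if $\tau>\|\delta\|\max_i\|g_i'\|$, because $g_i(x)=-g_i'\delta$ for $i\in\mathcal A$.

## 4. Fletcher's Choice (Nonlinear Case)

With curved constraints the faces need not be convex, and $x+\delta$ need not be feasible. The next theorem shows that both effects are of higher order, uniformly along the whole feasible region.

**Theorem 2.** Suppose $f$, $\{g_i\}\in C^2$, $R$ is compact, and the gradients of the active constraints are linearly independent at every point of $R$. Fix $0<\tau\le\infty$. There are constants $K$ and $\theta_0>0$, depending only on the problem and on $\tau$, with the following property. Whenever

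$$\theta=\operatorname{dist}(x,R)+1/q\le\theta_0,$$

problem (4) is feasible, $\mathcal A$ is admissible, and

$$(\tfrac34-K\theta)[F(x)-f^*]\le G(x)-f^*\le E(x)-f^*\le E_{\mathcal A}(x)-f^*\le(1+K\theta)[F(x)-f^*].$$

**Proof:** The constants implied by $O(\cdot)$ do not depend on $x$ or $q$, and $\theta_0$ is reduced as needed. All points considered lie in a fixed ball.

There are $r_0,\sigma>0$ such that, if $\operatorname{dist}(p,R)\le r_0$ and $J(p)=\{i\mid g_i(p)\le r_0\}$, then

$$\|g'_{J(p)}(p)^Tv\|\ge\sigma\|v\|\quad\text{for all }v. \tag{9}$$

Otherwise, passing to a limit would give a point of $R$ with dependent active gradients. Write $J=J(x)$, and let $B$ be the generalized inverse of $g_J'(x)$, so that $\|B\|\le1/\sigma$. (If $J$ is empty, the corrections involving $B$ are zero.)

The negative components of $g(x)$ are $O(\theta)$. Hence $\delta_0=B\max\{-g_J(x),0\}$ is $O(\theta)$. It satisfies the constraints of (4) with indices in $J$ by construction, and the others because there $g_i(x)>r_0$. Since $\delta$ is the feasible point of (4) nearest to $-f'(x)^T/q$,

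$$\|\delta\|\le\|\delta_0\|+2\|f'(x)\|/q=O(\theta).$$

For $i\in\mathcal A$ it follows that $g_i(x)=O(\theta)$. Thus $\mathcal A$ is admissible and is contained in $J$.

By (5), (9) and $q\theta\ge1$, the multipliers are $O(q\theta)$, and so is the Hessian of $f-u^Tg$. With $y=x+\delta$, Taylor's theorem replaces (7) by

$$\Phi(z)=F(x)+u^Tg(z)+q(z-x)^T(z-y)+O(q\theta\|z-x\|^2),\qquad z\in R. \tag{10}$$

Next, $y$ is moved onto the face. Put $\ell=g_J(x)+g_J'(x)\delta\ge0$. On the row space of $g_J'(x)$ consider the map

$$v\mapsto v-B[g_J(y+v)-\ell].$$

Its derivative there is $B[g_J'(x)-g_J'(y+v)]$, which has norm at most $1/2$ on a fixed small ball about $0$. Its value at $0$ is $O(\|\delta\|^2)$. It therefore has a fixed point $v=O(\|\delta\|^2)$.

Put $\tilde y=y+v$. Since $B$ is injective, $g_J(\tilde y)=\ell$, and the constraints outside $J$ remain positive. Hence

$$\tilde y\in S_{\mathcal A},\qquad \|\tilde y-y\|=O(\|\delta\|^2).$$

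By (10), $\Phi(\tilde y)=F(x)+O(q\theta\|\delta\|^2)$. Since $\Phi(\tilde y)-f^*\ge q\|\tilde y-x\|^2$, this gives

$$F(x)-f^*\ge(1-O(\theta))\,q\|\delta\|^2. \tag{11}$$

For any $z\in R$, (10) also gives

$$\begin{aligned}\Phi(z)&\ge F(x)+q\left[(1-O(\theta))\|z-x\|^2-\delta^T(z-x)\right]\\ &\ge F(x)-(\tfrac14+O(\theta))\,q\|\delta\|^2 .\end{aligned}$$

Together with (11), this proves the first inequality.

Finally, let $z$ be any point of $S_{\mathcal A}$ nearest to $x$. Then $\|z-x\|\le\|\tilde y-x\|=O(\|\delta\|)$. The first order necessary conditions at $z$ give

$$z-x=g'(z)^T\mu,$$

where $\mu_i=0$ unless $g_i(z)=0$, and $\mu_i\ge0$ for $i\notin\mathcal A$. By (9), $\mu=O(\|\delta\|)$. Because $\tilde y\in S_{\mathcal A}$,

$$0\le\mu^T[g(\tilde y)-g(z)]=(z-x)^T(\tilde y-z)+O(\|\delta\|^3).$$

Therefore $(z-x)^T(z-y)\le O(\|\delta\|^3)$. Since $u^Tg(z)=0$, (10) yields

$$E_{\mathcal A}(x)\le F(x)+O(q\theta\|\delta\|^2).$$

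The last inequality of the theorem follows from (11), and the middle ones follow from the definitions. Q.E.D.

Thus $\mathcal A$ is a $(4/3+O(\theta))$-choice. Neither convexity nor strict complementarity is needed.

## 5. The Linearly Constrained Problem

When the constraints are linear, the curvature of $f$ can be accounted for exactly, at every value of $q$. Suppose that for some $L\ge0$,

$$f(z')\le f(z)+f'(z)(z'-z)+\tfrac12L\|z'-z\|^2\qquad\text{for all }z,z'\in R. \tag{12}$$

Put $a=L/(2q)$ and $\beta=\max\{1,a\}$, and define

$$\Gamma(a)=\begin{cases}4/(3-a)&\text{if }0\le a\le1,\\ 1+a&\text{if }a\ge1.\end{cases}$$

A face is chosen in three steps.

1. Let $w$ minimize $\Phi$ over $R$. Let $W$ be the face defined by all the constraints active at $w$.
2. Let $y$ be the projection of $w-f'(w)^T/(2q\beta)$ onto $W$.
3. Let $\mathcal B$ be the set of all constraints active at $y$.

**Theorem 3.** Suppose $\{g_i\}$ are affine and $f$ satisfies (12). Let $x$ and $q>0$ be arbitrary, and suppose $\mathcal B$ is admissible, as it is when $\tau=\infty$. Then

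$$G(x)-f^*\le E(x)-f^*\le E_{\mathcal B}(x)-f^*\le\Gamma(a)\,[G(x)-f^*]. \tag{13}$$

In particular, $\mathcal B$ is a $\Gamma(a)$-choice.

**Proof:** Only the last inequality needs proof. Move the origin to $w$. Then $W$ spans a subspace $V$ and contains a neighborhood of $0$ in $V$. Let $b$ be the orthogonal projection of $-x$ onto $V$. Since $0$ minimizes $\Phi$, we have $f'(0)v=-2q\,b^Tv$ for $v\in V$. By (12), every $\zeta\in W$ satisfies

$$f(\zeta)\le f(0)-2q\,b^T\zeta+aq\|\zeta\|^2, \tag{14}$$

$$\Phi(\zeta)\le\Phi(0)+(1+a)q\|\zeta\|^2. \tag{15}$$

The projection of a point onto a convex subset of $V$ depends only on its component in $V$. Thus $y$ is the projection of $b/\beta$ onto $W$. Likewise the projection $z$ of $x$ onto $S_{\mathcal B}\subset W$ is also the projection of $-b$.

Since $0\in W$, the projection inequality gives $b^Ty\ge\beta\|y\|^2$, and so $\|b\|\ge\beta\|y\|$. Using $f(y)\ge f^*$ in (14),

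$$f(0)-f^*\ge(2\beta-a)q\|y\|^2 .$$

Since $\Phi(0)\ge f(0)+q\|b\|^2$, it follows that

$$G(x)-f^*\ge(\beta^2+2\beta-a)\,q\|y\|^2. \tag{16}$$

It will now be shown that $\|z\|\le\beta\|y\|$. Put $v=z-y$. Because $\mathcal B$ is the full active set at $y$, the points $y\pm hv$ lie in $W$ for small $h$. Hence $b^Tv=\beta y^Tv$. Since $y\in S_{\mathcal B}$, the projection inequality for $z$ reads $(b+y+v)^Tv\le0$. These two relations give

$$\|v\|^2\le-(1+\beta)\,y^Tv .$$

In particular $\|v\|\le(1+\beta)\|y\|$, and

$$\|z\|^2=\|y\|^2+2y^Tv+\|v\|^2\le\|y\|^2+\frac{\beta-1}{\beta+1}\|v\|^2\le\beta^2\|y\|^2 .$$

Combining this with (15) and (16),

$$E_{\mathcal B}(x)-f^*\le\left[1+\frac{(1+a)\beta^2}{\beta^2+2\beta-a}\right][G(x)-f^*].$$

The bracketed factor is $4/(3-a)$ when $\beta=1$, and it is $1+a$ when $\beta=a$. Q.E.D.

The constant in (13) is sharp for every $a$. Let $\gamma=3-a$ if $a\le1$, and $\gamma=1+1/a$ if $a\ge1$. Put

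$$\varphi(t)=a(t-1)^2+2(t-1)+\gamma-1.$$

The minimum of $\varphi$ on $t\ge0$ is zero. It is attained at $t^*=0$ if $a\le1$, and at $t^*=1-1/a$ if $a\ge1$. Furthermore,

$$\varphi(t)+(t-2)^2=\gamma+(1+a)(t-1)^2,\qquad \Gamma(a)=\frac{\gamma+1+a}{\gamma}. \tag{17}$$

For the problem of minimizing $\varphi$ on $t\ge0$, with $x=2$, $q=1$ and $\tau=\infty$, this gives $G=\gamma$ and $E=\gamma+1+a$.

Theorem 3 therefore shows that, for linear constraints and $\tau=\infty$, the idealized function and the envelope agree up to the sharp factor $\Gamma(a)$, even when $f$ is not convex.

Convex quadratic programs with rational data can be solved exactly in polynomial time [7]. For convex quadratic $f$ and rational data (including $x$, $q$ and $L$), the set $\mathcal B$ and the value $E_{\mathcal B}(x)$ are thus computable in polynomial time. So are $\mathcal A$ and $F(x)$ in Theorem 1.

## 6. The Difficulty of a Better Choice

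In example (6) the gain comes from a face at height $t=1$, halfway between the point and the optimal level. In this section a polyhedron is built with many such heights. They can all be held near $1$ if a given formula is satisfiable. Otherwise, under any competitive projection, most of them go to $0$ or to about $2$ or more.

Let $N$ *blocks* be given, each a list of $D$ clauses with three literals. Repetitions are allowed. Each block has $P=3D$ literal positions. A truth assignment *violates* a block if it falsifies one of its clauses. Fix an integer $H\ge1$, a rational $0<\eta<1$, and $t_0\in\{0,1\}$. Put

$$\varepsilon=\eta/(7PH).$$

Introduce a real variable $\xi_i$ for each Boolean variable that occurs. Let $\lambda_{jk}$ stand for $\xi_i$ or $-\xi_i$, according as position $k$ of block $j$ holds variable $i$ or its negation. Introduce also variables $t_j$ and $s_{jk}$. The constraints of block $j$ are:

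$$\begin{array}{lll}
\text{(a)}&1\pm\lambda_{jk}+r\ge0&\text{for each }k\text{ and each sign},\\[2pt]
\text{(b)}&s_{jk}\pm\lambda_{jk}+r\ge0&\text{for each }k\text{ and each sign},\\[2pt]
\text{(c)}&1+\lambda_{jk}+\lambda_{jk'}+\lambda_{jk''}+r\ge0&\text{for each clause, with positions }k,k',k'',\\[2pt]
\text{(d)}&1+3\sum_k(1-s_{jk})-t_j+r\ge0,&\\[2pt]
\text{(e)}&t_j-t_0\ge0.&
\end{array}$$

Every occurrence of $r$ is a new variable, and $r_j$ denotes the vector of those in block $j$.

Let $n_i$ be the number of positions holding variable $i$, and put $\omega_i=\lceil\sqrt{n_i}\,\rceil$. The Euclidean coordinates of a point $z$ are taken to be

$$t_j,\qquad\varepsilon s_{jk},\qquad\varepsilon\omega_i\xi_i,\qquad r/\varepsilon .$$

Let $x$ be the point with every $t_j=2$ and all other coordinates zero. Then

$$\|z-x\|^2=\sum_j\Delta_j+\varepsilon^2\sum_i\omega_i^2\xi_i^2,$$

where

$$\Delta_j=(t_j-2)^2+\varepsilon^2\sum_ks_{jk}^2+\varepsilon^{-2}\|r_j\|^2 .$$

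**Theorem 4.** This system of constraints has the following properties.

(i) The point $x$ is feasible. The matrix $g'$ has full row rank, and its condition number (largest over smallest singular value) is at most $2\sqrt{11(P+2)}/\varepsilon^2$.

(ii) Suppose some assignment violates no block. Then there is a set $I$, containing no constraint (e), such that the projection $z$ of $x$ onto $S_I$ satisfies

$$\|z-x\|^2\le(1+\eta)N,\qquad\sum_j(t_j-1)^2\le\eta^2N .$$

(iii) Let $z$ be the projection of $x$ onto any face $S_I$. Declare variable $i$ true exactly when $\xi_i\ge0$ at $z$. If this assignment violates block $j$, and constraint (e) of that block is not in $I$, then $\Delta_j>H^2$ or $t_j\ge2-\eta$.

**Proof:** (i) Feasibility is checked by substitution. The columns of $g'$ belonging to the coordinates $r/\varepsilon$ and $t_j$ form a square matrix

$$\begin{pmatrix}\varepsilon\,\mathrm{Id}&-Z\\0&\mathrm{Id}\end{pmatrix},\qquad\|Z\|=1 .$$

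Its inverse has norm at most $2/\varepsilon$. Hence $g'$ has full row rank, and its smallest singular value is at least $\varepsilon/2$.

Each row of $g'$ has at most $P+2$ nonzero entries. The squared norms of the columns of the four kinds, in the order of the coordinates above, are at most

$$2,\qquad 11/\varepsilon^2,\qquad 7n_i/(\varepsilon\omega_i)^2,\qquad \varepsilon^2 .$$

By the Cauchy–Schwarz inequality, $\|g'\|^2\le11(P+2)/\varepsilon^2$.

(ii) Let $z^0$ have $\xi_i=\pm1$ according to the assignment, all $s_{jk}=1$, all $t_j=1$, and all $r=0$. This point is feasible. Let $I$ consist of the constraints of types (a), (b) and (d) that are active at $z^0$. Since $\sum\omega_i^2\le4\sum n_i=4PN$,

$$\|z-x\|^2\le\|z^0-x\|^2\le(1+5P\varepsilon^2)N\le(1+\eta)N .$$

In particular, $\sum_j\|r_j\|^2\le2\varepsilon^2N$ at $z$.

Let $e=\pm1$ be the value of $\lambda_{jk}$ at $z^0$. On $S_I$ we have $1-e\lambda_{jk}+r=0$ and $s_{jk}-e\lambda_{jk}+r'=0$, so that $1-s_{jk}=r'-r$. Substituting in (d) and using the Cauchy–Schwarz inequality gives

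$$(t_j-1)^2\le(18P+1)\|r_j\|^2 .$$

Therefore $\sum_j(t_j-1)^2\le38P\varepsilon^2N\le\eta^2N$.

(iii) Assume instead that $\Delta_j\le H^2$ and $t_j<2-\eta$. Then every $r$ in the block satisfies $|r|\le\varepsilon H$, and $\varepsilon|s_{jk}|\le H$ for all $k$.

Constraint (d) is active at $z$. Otherwise a small increase of $t_j$ would stay in $S_I$ and reduce the distance to $x$.

For every $k$, one of the two constraints (b) is active. Otherwise decrease $s_{jk}$ by a small $h>0$ and increase $t_j$ by $3h$. This leaves (d) unchanged and stays in $S_I$. The derivative of the squared distance with respect to $h$ is

$$6(t_j-2)-2\varepsilon^2s_{jk}<-6\eta+2\varepsilon H<0,$$

which is impossible at a nearest point.

Consequently $s_{jk}\le|\lambda_{jk}|+\varepsilon H$ for every $k$. By (a), $|\lambda_{jk}|\le1+\varepsilon H$, and so $1-s_{jk}\ge-2\varepsilon H$.

In a falsified clause all three values $\lambda$ are nonpositive. By (c), one of them has $|\lambda_{jk}|\le\frac13+\varepsilon H$. At that position $1-s_{jk}\ge\frac23-2\varepsilon H$. Since (d) is active,

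$$t_j\ge1+2-6P\varepsilon H-\varepsilon H\ge3-\eta>2,$$

a contradiction. Q.E.D.

Two published results will be used.

The first is the PCP theorem [1]. There is a constant $0<c<1$ for which it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment falsifies at least a fraction $c$ of the clauses. Apply the usual repetition: choose $D$ with $(1-c)^D\le\eta$, and take all $D$-tuples of clauses as the blocks. For fixed $\eta$ this has polynomial size, and it is NP-hard to distinguish between:

*Case (i).* Some assignment violates no block.

*Case (ii).* Every assignment violates at least $(1-\eta)N$ blocks.

The second result is from [6]. Under the exponential time hypothesis, satisfiability of formulas with $p$ clauses of three literals cannot be decided in time $2^{o(p)}$.

To *estimate within $\rho$* will mean to compute a number between $E(x)-f^*$ and $\rho[E(x)-f^*]$. With linear constraints, a $\rho$-choice yields such an estimate in polynomial time when $f$ is quadratic and $f^*$ is known.

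**Theorem 5.** Let $\tau=\infty$. Fix a rational $a\ge0$ and a number $1\le\rho<\Gamma(a)$. It is NP-hard to estimate within $\rho$, and hence to find a $\rho$-choice. This holds even for problems in which:

1. $q=1$, and $f$ is a separable convex quadratic with $\|f''\|=2a$, so that $f$ is affine when $a=0$;
2. the constraints are affine, and $g'$ has full row rank and a condition number bounded in terms of $a$ and $\rho$;
3. $x$ is feasible, $f^*=0$, and a solution of (1) is supplied.

If the bound on the condition number is dropped and the exponential time hypothesis holds, neither task can be done in time $2^{o(m)}$ times a polynomial in the input length.

**Proof:** Use the construction above with $t_0=0$, $H^2\ge\gamma+1+a$, and

$$f(z)=\sum_j\varphi(t_j).$$

Replacing every $t_j$ in $x$ by $t^*$ gives a feasible point with $f=0$, which is optimal. The number $\eta$ will depend only on $a$ and $\rho$. Theorem 4(i) then gives the remaining listed properties.

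In Case (i), take the face of Theorem 4(ii). There $\sum_j|t_j-1|\le\eta N$, and so

$$E(x)\le[a\eta^2+2\eta+\gamma-1]N+(1+\eta)N\le[\gamma+(3+a)\eta]N. \tag{18}$$

In Case (ii), let $z$ be the projection of $x$ onto any face. Then $\Phi(z)\ge\sum_j[\varphi(t_j)+\Delta_j]$, and by (17) every term is at least $\gamma$.

Consider a block violated by the assignment of Theorem 4(iii). Either its constraint (e) is in $I$ and $t_j=0$, or $t_j\ge2-\eta$, or $\Delta_j>H^2$. In the first two situations use (17), and in the third use $\varphi(t_j)\ge0$. In each, the term is at least $\gamma+(1+a)(1-\eta)^2$. Hence

$$E(x)\ge[\gamma+(1+a)(1-\eta)^3]N. \tag{19}$$

As $\eta\to0$, the ratio of (19) to (18) tends to $\Gamma(a)$. Fix $\eta$ so that the ratio exceeds $\rho$. An estimate within $\rho$ then distinguishes the two cases.

For the last assertion, put all $p$ clauses of a formula in a single block. The formula is in Case (i) if it is satisfiable and in Case (ii) if it is not. The number of constraints is $m=13p+2$, and the data have polynomial length. The result of [6] applies. Q.E.D.

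Theorems 1 and 5 show that, for linear programs with $\tau=\infty$, Fletcher's rule has the best constant guarantee of any polynomial time rule unless P = NP. Theorems 3 and 5 show the same for the rule of Section 5, for convex quadratic objectives and each rational $a$. The hardness does not come from degeneracy, from unbounded ill-conditioning, or from any difficulty in solving (1).

The cutoff $\tau$ reduces the number of faces, and it might be expected to make the choice easier. The last theorem shows that it can do the opposite, so the admissibility assumption in Theorems 1 and 3 cannot be removed.

**Theorem 6.** Fix a rational $0<\tau<\infty$ and any $\rho\ge1$. For linear programs with $q=1$ it is NP-hard to estimate within $\rho$, and hence to find a $\rho$-choice.

**Proof:** Use the construction with $t_0=1$, $H^2>\rho$, and

$$f(z)=H^2\sum_j(t_j-1),$$

so that $f^*=0$. Multiply the constraints (e) by $\tau$ and all the others by $\tau/(3P)$. This changes no face. Before scaling, the constraints (e) have value $1$ at $x$, and the others have value at most $3P-1$. Thus $I$ is admissible exactly when it contains no constraint (e).

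In Case (i), Theorem 4(ii) gives

$$E(x)\le(H^2\eta+1+\eta)N .$$

In Case (ii), take the projection onto any admissible face. Every block has $H^2(t_j-1)+\Delta_j\ge0$. By Theorem 4(iii), this quantity is at least $(1-\eta)H^2$ for each violated block. Hence

$$E(x)\ge(1-\eta)^2H^2N .$$

The ratio of the two bounds tends to $H^2>\rho$ as $\eta\to0$. Q.E.D.
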